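# Lower Bounds for Heavy-Edge Coarsening in Multilevel Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Karypis and Kumar estimated that heavy-edge matching (HEM) increases the edge-cut of a finite element mesh, before refinement, by a factor of about 1.11 per coarsening level in 2D and less than 1.15 in 3D. We show how far such estimates can be turned into guarantees.

We construct regular triangular meshes, with edge weights arbitrarily close to one, on which every run of HEM increases the edge-cut by $\varphi/\sqrt2\approx1.144$ per level, where $\varphi$ is the golden ratio. Exact maximum weight matching loses the same factor. The total edge weight that the example retains is the largest possible for planar graphs coarsened by perfect matchings of globally heaviest edges.

For arbitrary matchings of locally heaviest edges in a planar graph with bounded weights, we prove that the edge collapsed to form a multinode of $m$ vertices has weight $O(m^{1/\log_2(8/3)})$, and that this exponent is optimal.

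Finally, on a periodic tetrahedral mesh with weights between 1 and 5, every run of HEM ends with a graph whose bisections all cut a constant fraction of the original edges. The average loss there is a factor of 2 per level.

**Keywords:** Multilevel Partitioning Methods, Heavy-Edge Matching, Planar Graphs, Lower Bounds.

## 1 Introduction

Distributing a finite element computation over processors requires dividing a mesh into parts of similar size with few edges between them. The standard tools for this task are multilevel algorithms [1, 7, 10]. They shrink the graph by collapsing matchings, bisect the small graph that results, and carry the bisection back while refining it. Their success depends on the small graph still having a good bisection.

Karypis and Kumar [9] analyzed this question under several assumptions about the coarse graphs. In their analysis, the loss per level falls as the matched edges get heavier. For triangular meshes they obtain a factor of 1.18 for random matching. For heavy-edge matching they obtain 1.11, using matching weights observed in experiments. For tetrahedral meshes they obtain 1.15 for random matching, and they argue that HEM lowers both this factor and the average degree. This suggests that a heavier matching, such as one of maximum weight, might guarantee a smaller loss still.

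In this paper we determine limits on such guarantees. As in [9], no refinement is performed.

- **2D meshes.** There are triangular meshes with weights in $[1,1+\varepsilon]$ on which HEM, in every visiting order, and maximum weight matching both lose a factor $\varphi/\sqrt2=1.1441\ldots$ per level (Theorem 1). Every coarse graph is again a piece of the triangular lattice. The edge-cut rises from $\Theta(n^{1/2})$ to $\Theta(n^{0.694\ldots})$.
- **3D meshes.** On a periodic tetrahedral mesh with weights in $[1,5]$, the same algorithms raise the edge-cut from $O(n^{2/3})$ to $\Omega(n)$ in $\frac13\log_2 n$ levels. The last coarse graph has no small separator (Theorem 2).
- **Optimality of the 2D example.** For perfect matchings of globally heaviest edges in planar graphs, we find the exact worst-case fraction of edge weight left after $k$ levels. The 2D example attains it in the limit (Theorem 3).
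- **Locally heaviest edges.** For arbitrary matchings of locally heaviest edges in planar graphs, the weight of a collapsed edge grows with the size of its multinode with worst-case exponent exactly $1/\log_2(8/3)=0.7066\ldots$ (Theorems 4 and 5).

Section 2 recalls the algorithm and discusses earlier work. Section 3 contains the constructions and proofs, and Section 4 states what remains open.

## 2 Multilevel Graph Bisection

**Coarsening Phase** Let $G_0=(V_0,E_0)$ be a simple graph with $n$ vertices and positive edge weights $w$. The graph $G_{k+1}$ is obtained from $G_k=(V_k,E_k)$ by collapsing the edges of a matching $M_k$. Parallel edges are merged and their weights are added. We identify a vertex of $G_k$ with the connected subset of $V_0$ that it represents, and call it a ***multinode***.

The ***heavy-edge matching*** scheme visits the vertices in some order, usually a random one. It matches each unmatched vertex along the heaviest edge that leads to an unmatched neighbor, if there is one.

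**Partitioning and Uncoarsening Phases** A ***bisection*** of $G_k$ divides $V_k$ into two parts, each containing at least $n/3$ original vertices. Its ***edge-cut*** is the weight of the edges between the parts, and it does not change under projection to $G_0$. We write $C_k$ for the minimum edge-cut of a bisection of $G_k$. Theorems 1 and 2 also hold if the parts must be exactly equal.

### 2.1 Comparison with Earlier Work

The closest earlier result is Theorem 1 of [9]. Suppose that each level halves the number of vertices, that the average degree stays at $d$, and that each $G_k$ has separators of size $O(|V_k|^\gamma)$. Suppose also that $C_k$ is proportional to the separator size times the average weighted degree. Then the loss per level is

$$2^{1-\gamma}\left(1-\delta/d\right),\tag{1}$$

where $\delta$ is the ratio of the average matched edge weight to the average edge weight. The figure 1.11 corresponds to $\gamma=1/2$, $d=6$ and the measured value $\delta=1.3$.

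Later work addresses related questions. Safro, Sanders and Schulz [15] study hard instances for coarsening experimentally. Loukas and Vandergheynst [12] bound the spectral effect of one randomized matching. Gottesbüren et al. [5] examine graphs, such as sparse random graphs, whose number of edges fails to shrink. Distributed algorithms for planar graphs [2, 11] collapse heavy stars to remove a constant fraction of the edge weight in each round. We know of no earlier determination of the exact rate for matchings. Our examples are in the spirit of those of Guattery and Miller [6] for spectral bisection.

Several ingredients have precedents. That repeated pairing of lattice cells can give fractal boundaries is familiar from dragon tilings [3]. Matching along locally heaviest edges is due to Preis [14]. Our 3D example resembles the rod packings of crystallography [13]. The orientation step in Theorem 5 is a standard argument on group connectivity [8].

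## 3 Analysis

A geometrically faithful coarsening of a 2D mesh multiplies edge weights by $\sqrt2$ per level. We exhibit a matching that reproduces the triangular lattice but multiplies its weights by $\varphi$, although it uses only heaviest edges. In 3D, multinodes can pass one another with little contact, and the loss is much larger. We then show that planarity limits how many edges can be merged, which bounds the loss in 2D.

### 3.1 Definitions and Assumptions

Let $W(A)$ be the total weight of an edge set $A$. For $e\in E_k$ with $k\ge1$, let $\mu(e)$ be the number of edges of $G_{k-1}$ merged to form $e$. Set $\mu(e)=1$ for $e\in E_0$. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2$, and so on, and $\varphi=(1+\sqrt5)/2$.

A matching is ***locally heavy*** if each of its edges is at least as heavy as every edge that shares an end with it. It is ***globally heavy*** if each of its edges has the maximum weight in the graph. It is ***forced*** if it is perfect and each of its edges is strictly heavier than every edge outside it.

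**Lemma 1 (Forced Matching)** *If $M$ is forced, then HEM returns $M$ for every visiting order, and $M$ is the unique maximum weight matching.*

**Proof.** Suppose HEM has so far chosen only edges of $M$. The partner in $M$ of the next unmatched vertex is then also unmatched, and HEM selects it. Any other matching $M'$ satisfies $|M'\setminus M|\le|M\setminus M'|$, because $M$ is perfect. Hence $W(M')<W(M)$. ■

### 3.2 Edge-Cut Analysis

#### 3.2.1 2D Finite Element Meshes

We represent the triangular lattice as $\Lambda=\{(x,y)\in\mathbb Z^2: x+y\text{ even}\}$. It has ***diagonal*** edges in the directions $(\pm1,\pm1)$ and ***horizontal*** edges in the directions $(\pm2,0)$. For $(i,t)\in\Lambda$, let

$$B(i,t)=\Lambda\cap\big(\{2i,2i+1\}\times\{t,t+1\}\big).$$

Each $B(i,t)$ consists of the two ends of a diagonal edge, and these pairs partition $\Lambda$. They form a perfect matching in a herringbone pattern. Let $\pi:\Lambda\to\Lambda$ send both points of $B(i,t)$ to $(t,i)$.

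**Lemma 2 (Herringbone Coarsening)** *The map $\pi$ identifies the graph obtained by collapsing all the pairs with $\Lambda$. Each coarse horizontal edge is formed from one diagonal edge. Each coarse diagonal edge is formed from one diagonal and one horizontal edge.*

**Proof.** The table lists edges leaving $B(i,t)$, in coordinates relative to $(2i,t)$.

| Other pair | $i$ even, $B=\{(0,0),(1,1)\}$ | $i$ odd, $B=\{(0,1),(1,0)\}$ |
|---|---|---|
| $B(i,t+2)$ | (1,1)–(0,2) | (0,1)–(1,2) |
| $B(i+1,t+1)$ | (1,1)–(2,2), (1,1)–(3,1) | (1,0)–(2,1), (0,1)–(2,1) |
| $B(i+1,t-1)$ | (1,1)–(2,0), (0,0)–(2,0) | (1,0)–(2,−1), (1,0)–(3,0) |

Applying the table to $B(i,t-2)$ and $B(i-1,t\pm1)$ gives five more edges at $B(i,t)$. Exactly ten edges leave a pair, so there are no others. Since $\pi$ exchanges $i$ and $t$, the first row gives the horizontal edges and the other two rows give the diagonal edges. ■

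By induction, after $k$ applications of $\pi$ a diagonal edge represents $F_{k+2}$ original edges and a horizontal edge represents $F_{k+1}$.

**Theorem 1 (Golden Ratio Loss)** *Let $K\ge1$, let $N\ge32$ be even, and let $0<\varepsilon\le1$. There is an induced subgraph $G_0$ of $\Lambda$, with $n=2^{K-1}N^2$ vertices and weights in $[1,1+\varepsilon]$, whose first $K$ matchings are forced and globally heavy. For $0\le k\le K$, the graph $G_k$ is an induced subgraph of $\Lambda$, and*

$$C_k=\Theta\Big(\big(\varphi/\sqrt2\big)^k\sqrt n\Big),\tag{2}$$

*with absolute implied constants.*

**Proof.** Let $V_K=\Lambda\cap[0,N)^2$, and let $V_k=\pi^{-1}(V_{k+1})$ for $k<K$. Let $G_k$ be the subgraph induced by $V_k$, and let $M_k$ be its herringbone matching. By Lemma 2, collapsing $M_k$ gives $G_{k+1}$.

*The weights.* For $e\in E_0$, let $\ell(e)=k$ if the image of $e$ in $G_k$ belongs to $M_k$, and let $\ell(e)=K$ if $e$ is never collapsed. Set $w(e)=1+\varepsilon2^{-\ell(e)}$.

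The original edges represented by one edge of $G_k$ share a value $\ell\ge k$. That edge weighs $F_{k+2}(1+\varepsilon2^{-\ell})$ if it is diagonal, and $F_{k+1}(1+\varepsilon2^{-\ell})$ if it is horizontal. For $k<K$, the edges of $M_k$ are diagonal and are the only edges with $\ell=k$. Thus $M_k$ is forced and globally heavy. All weights in $G_k$ lie between $F_{k+1}$ and $2F_{k+2}$.

It remains to show that the least *number* of edges cut by a bisection of $G_k$ is $\Theta(\sqrt{|V_k|})$.

*The shape of $V_k$.* Start from $a_K=b_K=N$ and $\xi_K=\eta_K=0$, and define

$$(a_k,b_k)=(2b_{k+1},\,a_{k+1}),\qquad(\xi_k,\eta_k)=(2\eta_{k+1},\,\xi_{k+1}+1).$$

The first coordinate of $\pi(x,y)$ is $y$ or $y-1$, and the second is $\lfloor x/2\rfloor$. Downward induction on $k$ therefore gives

$$\Lambda\cap\big([\xi_k,a_k)\times[\eta_k,b_k)\big)\ \subseteq\ V_k\ \subseteq\ [0,a_k+\xi_k)\times[0,b_k+\eta_k).\tag{3}$$

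The same induction gives $|V_k|=a_kb_k/2$ and $a_k\in\{b_k,2b_k\}$, together with $\xi_k+2\le2a_k/N$ and $\eta_k+1\le2b_k/N$.

*Upper bound.* Sort $V_k$ lexicographically and split it in the middle. Every cut edge has an end in one of three consecutive columns. By (3), there are $O(\sqrt{|V_k|})$ such edges.

*Lower bound.* In the coordinates $(\lfloor x/2\rfloor,y)$, the inner set in (3) carries a rectangular grid as a subgraph. Since $N\ge32$, this grid has at least $(15/16)^2|V_k|>\frac78|V_k|$ vertices, and both of its sides are at least $\frac12\sqrt{|V_k|}$. Each part of a bisection contains at least $(\frac13-\frac18)|V_k|=\frac5{24}|V_k|$ grid vertices.

Call a row or column *mixed* if it meets both parts. Each mixed row or column contains its own cut edge. If all rows or all columns are mixed, we are done.

Otherwise there is an unmixed row and an unmixed column, so all unmixed rows and columns lie in the same part. The other part meets the grid only where the $r$ mixed rows cross the $c$ mixed columns. Hence $rc\ge\frac5{24}|V_k|$, and $r+c\ge2\sqrt{rc}>\frac12\sqrt{|V_k|}$. ■

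For $N=32$, the coarsest graph has 512 vertices and $C_K=\Theta(n^{\log_2\varphi})$, whereas $C_0=\Theta(\sqrt n)$.

The example meets the assumptions behind Equation 1. Each level halves the graph, the interior is a triangulation of degree six, and $C_k$ is proportional to $\sqrt{|V_k|}$ times the average edge weight. What changes is $\delta$. As $N\to\infty$ and $\varepsilon\to0$, its value at level $k$ tends to $3F_{k+2}/F_{k+4}$, which approaches $3/\varphi^2\approx1.146$. By Lemma 1, no matching of these graphs is heavier. Thus the measured value $\delta=1.3$ cannot be guaranteed by computing heavier matchings.

#### 3.2.2 3D Finite Element Meshes

Let $L=2^K$ with $K\ge2$. We use the standard subdivision of each cube into six tetrahedra, with periodic boundary conditions. The vertex set is $(\mathbb Z/L\mathbb Z)^3$, and $v$ is adjacent to the 14 points $v\pm\chi$ with $\chi\in\{0,1\}^3\setminus\{0\}$. Each vertex has exactly two neighbors in each of the seven other parity classes.

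We group the parity classes into four families and give each family a direction.

| Parity classes | Direction | Name |
|---|---|---|
| 000, 100 | (1,0,0) | $x$-lines |
| 001, 011 | (0,1,0) | $y$-lines |
| 110, 111 | (0,0,1) | $z$-lines |
| 010, 101 | (1,1,1) | diagonal lines |

Adding its direction maps a family to itself. Each family therefore splits into $L^2/4$ cycles of length $L$, which we call ***lines***. A vertex has four neighbors in each other family. It has two neighbors in its own family, and both are on its own line.

**Lemma 3 (Bounded Contact)** *At most four edges join any two distinct lines.*

**Proof.** Lines of the same family are not adjacent. Let $P$ and $Q$ have directions $u\ne u'$. Choose a linear form $f$ that vanishes on $u$ and $u'$. If both directions are axes, take the remaining coordinate. If one is diagonal, take the difference of the two coordinates that vanish on the other.

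In either case, the kernel of $f$ modulo $L$ is generated by $u$ and $u'$. Since $P$ and $Q$ are disjoint, the constant values of $f$ on them differ.

Among the 14 edge vectors, $f$ equals $1$ on four, $-1$ on four, and $0$ on six. So at most four vectors lead from $P$ to $Q$. Each does so at most once, because $su\equiv tu'$ implies $s\equiv t\equiv0\pmod L$. ■

**Theorem 2 (Edge-Cut of 3D Graphs)** *The periodic mesh with $n=L^3$ vertices has edge weights in $[1,5]$ for which the first $K$ matchings are forced and globally heavy, and the following hold.*

1. *The average degree of $G_k$ is at least $3\cdot2^k$, for $0\le k\le K$.*
2. *$C_0=O(n^{2/3})$ and $C_K\ge n/49$. In particular, $C_K=\Omega(2^KC_0)$.*
3. *Every vertex separator of $G_K$ that leaves two parts of at most $2|V_K|/3$ vertices each has at least $|V_K|/588$ vertices.*

**Proof.** Edges between different lines get weight 1. Number the vertices of each line consecutively modulo $L$. For $1\le t\le L$, give the edge from $t-1$ to $t$ the weight $4+2^{-\nu(t)}$, where $2^{\nu(t)}$ is the largest power of two dividing $t$.

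Suppose that the vertices of $G_k$ are the segments $[j2^k,(j+1)2^k)$ of the lines. By Lemma 3, edges between different lines weigh at most 4. For $k<K-1$, the heaviest edges are therefore those with $\nu(t)=k$, and they form a perfect matching. For $k=K-1$, the heaviest edges join the two halves of each line. By induction, all $K$ matchings are forced and globally heavy, and $V_K$ is the set of $L^2$ lines.

The $6n$ edges between different lines are never collapsed, and a coarse edge represents at most four of them. Thus $|E_k|\ge3n/2$, which proves part 1.

Let $S$ be a set of lines, and let $c(S)$ be the number of mesh edges leaving it. We claim that

$$c(S)\ \ge\ \tfrac{4}{65}\,L\,\min\big(|S|,\,L^2-|S|\big).\tag{4}$$

Put $h=L/2$. The $x$-lines form an $h\times h$ array, with rows indexed by $z$ and columns by $y$. After complementing $S$ if necessary, it contains $\sigma\le h^2/2$ of them.

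Every $x$-line in row $z$ is adjacent to each of the $h$ $y$-lines in the plane $z+1$. If the row has $r$ members in $S$, these adjacencies supply at least $h\min(r,h-r)\ge r(h-r)$ cut edges. The same holds for column $y$ and the $z$-lines in the plane $y+1$. So $c(S)$ is at least the number of pairs of $x$-lines that share a row or column and are separated by $S$.

Join each $x$-line in $S$ to each $x$-line outside $S$ by a step within a row followed by a step within a column. One of the two steps leaves $S$, and any given step serves at most $h$ of these routes. Hence

$$c(S)\ \ge\ \sigma(h^2-\sigma)/h\ \ge\ L\sigma/4.$$

The other $|S|-\sigma$ lines of $S$ each send $4L$ edges to $x$-lines, and at most $12L\sigma$ of these edges end in $S$. Therefore

$$c(S)\ \ge\ 4L|S|-16L\sigma\ \ge\ 4L|S|-64\,c(S),$$

which proves (4).

For a bisection, (4) gives $C_K\ge4L^3/195>n/49$. Splitting $G_0$ into halves by the first coordinate gives $C_0=O(L^2)$. This proves part 2.

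Finally, let $Z$ be a separator as in part 3, and let $A$ be the smaller part. Since $c(A)\le12L|Z|$, Equation 4 gives $|A|\le195|Z|$. Part 3 now follows from $|A|+|Z|\ge L^2/3$. ■

With $\gamma=2/3$, Equation 1 allows at most $2^{1/3}\approx1.26$ per level. Theorem 2 shows that the small separator assumption of [9] need not pass from a mesh to its coarse graphs. It also shows that HEM need not keep the average degree down.

The factor 2 is the worst possible for perfect matchings in graphs of bounded degree with weights between 1 and a constant. An optimal bisection of $G_0$ splits at most $C_0$ multinodes of $G_k$, since each split multinode contains a cut edge. Assigning these multinodes to the two parts so as to restore balance costs $O(2^k)$ each. Thus $C_k=O(2^kC_0)$.

### 3.3 Edge-Weight Analysis for Planar Graphs

We now ask whether another planar graph could make edge weights grow faster than the herringbone does. The bounds on weights in this section need no assumption on degrees or separators.

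#### 3.3.1 Globally Heavy Matchings

**Theorem 3 (Fibonacci Bound)** *If $G_0$ is planar and $M_0,\dots,M_{k-1}$ are perfect and globally heavy, then*

$$W(E_k)\ \le\ \frac{F_{k+4}}{3\cdot2^k}\,W(E_0).$$

*The coefficient is the best possible for every $k$.*

**Proof.** Fix $1\le i<k$. Let $a$ and $b$ be the weights of the edges of $M_i$ and $M_{i-1}$, respectively. Every $e\in E_i$ satisfies $w(e)\le\min(a,\mu(e)b)$. Both $G_i$ and $G_{i-1}$ are simple and planar, so

$$|E_i|\le3|V_i|,\qquad\sum_{e\in E_i}\mu(e)=|E_{i-1}|-|V_i|\le5|V_i|.$$

We claim that $W(E_i)\le(2a+b)|V_i|$. This follows from the first inequality if $a\le b$, and from the second if $a\ge2b$. If $b<a<2b$, then

$$\min(a,\mu b)\le(2b-a)+\mu(a-b)$$

for every integer $\mu\ge1$. Summing over $E_i$ gives at most $3(2b-a)+5(a-b)=2a+b$ per vertex.

The claim says that $W(E_i)\le4W(M_i)+W(M_{i-1})$. Substitute $W(M_j)=W(E_j)-W(E_{j+1})$ and write $y_j=2^jW(E_j)$. The result is

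$$y_{i+1}\le y_i+y_{i-1}.$$

Also, $|E_0|\le3|V_0|$ gives $W(E_0)\le6W(M_0)$, so $y_1\le\frac53y_0$. Since $F_4=3$ and $F_5=5$, induction gives $y_k\le F_{k+4}\,y_0/3$.

In Theorem 1, let $N\to\infty$ and $\varepsilon\to0$. By (3), $W(E_k)/|V_k|$ tends to $2F_{k+2}+F_{k+1}=F_{k+4}$, while $W(E_0)/|V_0|$ tends to 3. So the coefficient cannot be lowered. ■

#### 3.3.2 Locally Heavy Matchings

We now allow matched edges of different weights, and matchings that are neither perfect nor maximal. Merges can then be spread unevenly over the levels, so we count them above a weight threshold, over all levels at once. Edges of different levels are regarded as distinct.

**Lemma 4 (Merge Counting)** *Suppose that locally heavy matchings collapse a planar graph to one vertex. Let $R(s)$ be the number of collapsed edges of weight greater than $s$. If $R(s)\ge1$, then*

$$\sum_{e:\,w(e)>s}\big(\mu(e)-1\big)\ \le\ 4R(s)-1,$$

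*where the sum is over the edges of all levels.*

**Proof.** The distinct multinodes, including the single vertices, form a full binary tree. Call a node *high* if it is an end of a collapsed edge of weight greater than $s$, and *low* otherwise. The root is low, and there are $2R(s)$ high nodes. Group the high nodes into classes $T_r$ according to their nearest low ancestor $r$.

Let $e$ be an edge with $w(e)>s$, with ends $u$ and $v$, and let $z$ be their lowest common ancestor. Consider any node other than $z$ on the path from $u$ or $v$ to $z$. At the level where this node is matched, it is an end of $e$ or of an image of $e$. That edge weighs more than $s$, so the node is high by local heaviness. Hence $u$ and $v$ belong to the same class.

Fix a nonempty class $T_r$ with $t$ nodes. Let $U$ consist of $T_r$ and all children of its members. Then $U\cup\{r\}$ is a full binary tree. If it has $q$ leaves, it has $q-1\le t+1$ internal nodes. Its leaves partition $r$ into connected sets. Collapsing these sets in the subgraph induced by $r$ gives a simple planar graph $H$ with $q$ vertices.

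Let $\mathcal E$ be the set of edges, from all levels, with both ends in $U$. If an edge of $\mathcal E$ is not collapsed at its level, its image at the next level is also in $\mathcal E$. Indeed, the ends of the image lie in $U\cup\{r\}$ and are disjoint, so neither is $r$. Taking the image as the parent makes $\mathcal E$ a forest. Its roots are the $q-1$ edges collapsed to form the internal nodes.

Distinct leaves of this forest represent disjoint nonempty sets of edges of $H$. So the forest has at most $|E(H)|$ leaves. In any rooted forest, the sum over the non-leaves of the number of children minus one equals the number of leaves minus the number of roots. Above level 0, an edge $e$ with both ends in $T_r$ has exactly $\mu(e)$ children in $\mathcal E$. Consequently,

$$\sum_{e\text{ with both ends in }T_r}\big(\mu(e)-1\big)\ \le\ |E(H)|-(q-1)\ \le\ \max(0,\,2q-5)\ \le\ 2t-1.$$

Summing over the nonempty classes proves the lemma. ■

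For the rest of the section, let $p=\log_2(8/3)=1.4150\ldots$, so that $2^{1-p}=3/4$.

**Theorem 4 (Weight of a Collapsed Edge)** *Let $G_0$ be planar and let all the matchings be locally heavy. If collapsing the edge $e^*$ creates the multinode $X$, then*

$$w(e^*)^p\ \le\ 4\sum_{e\in E(G_0[X])}w(e)^p.$$

*In particular, if the original weights are at most 1, then $w(e^*)\le(12|X|)^{1/p}$.*

**Proof.** Restricting to $G_0[X]$ keeps the matchings locally heavy, so we may assume that $X=V_0$. Let $Q_k=\sum_{e\in E_k}w(e)^p$, and let $A$ be the sum of $w(e)^p$ over all collapsed edges. Let $w_*$ be the largest weight of a collapsed edge. No edge at any level is heavier than $w_*$.

By convexity, the $p$th powers of the weights merged into an edge $e$ add up to at least $\mu(e)^{1-p}w(e)^p$. The function $1-\mu^{1-p}$ is concave, with value $0$ at $\mu=1$ and $1/4$ at $\mu=2$. It is therefore at most $(\mu-1)/4$ at every positive integer. Thus

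$$Q_{k+1}\ \le\ Q_k-\sum_{e\in M_k}w(e)^p+\frac14\sum_{e\in E_{k+1}}\big(\mu(e)-1\big)w(e)^p.$$

The last graph has no edges. Summing over the levels and applying Lemma 4 gives

$$A\ \le\ Q_0+\frac14\int_0^{w_*}\big(4R(s)-1\big)\,p\,s^{p-1}\,ds\ =\ Q_0+A-\frac{w_*^p}{4}.$$

Hence $w_*^p\le4Q_0$. The final statement follows because $G_0[X]$ has at most $3|X|$ edges. ■

The exponent $1/p$ is attained, as the next theorem shows.

**Theorem 5 (Optimality of the Exponent)** *For every $j\ge0$, there is a planar graph with unit weights and at most $2(8/3)^j$ vertices that some sequence of globally heavy matchings, not necessarily maximal, reduces to a single edge of weight $2^j$.*

**Proof.** We build the graph by reversing the coarsening. We maintain a simple plane triangulation $T$ with two adjacent *auxiliary* vertices. The other vertices are *ordinary*. The graph being built is the subgraph that they induce, and only its edges carry weights. Initially $T=K_4$, and the one ordinary edge has weight $2^j$.

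To *split* a vertex $v$ along two edges $vx$ and $vz$, replace it by adjacent vertices $v'$ and $v''$. Join both to $x$ and $z$. The other neighbors of $v$ lie on two arcs between $x$ and $z$; join one arc to $v'$ and the other to $v''$. The two copies of $vx$ each get half of its weight, and likewise for $vz$. The result is a simple plane triangulation, and collapsing $v'v''$ undoes the split.

Suppose there are $m$ ordinary vertices and all weights equal $a$. We describe a round that leaves at most $8m/3$ ordinary vertices and makes all weights $a/2$.

*Orientation.* Order the vertices, beginning with the auxiliary pair, so that each later vertex has at least two earlier neighbors. Such an order can always be extended. While the chosen set is a proper subset, some face has exactly two vertices in it, since otherwise passing from face to adjacent face would show that it contains every vertex.

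Process the ordinary vertices from last to first, orienting the edges from each one to its earlier neighbors. There are at least two such edges, so we can make its total out-degree congruent to 2 modulo 3. Call the edges directed out of ordinary vertices *active*. The copies made when we split along an edge are inactive.

*First stage.* Suppose an ordinary vertex $v$ has at least five active out-edges. Choose three of them, $vx,vy,vz$, that are consecutive among these edges in the cyclic order. Split $v$ along $vx$ and $vz$, and let $v'$ be the new vertex adjacent to $y$. Give $v'v''$ weight $a$, and make it an active out-edge of $v'$.

Now $v'$ has two active out-edges, and $v''$ has three fewer than $v$ had. The counts at other vertices are unchanged. Repeat until every ordinary vertex has exactly two.

A vertex of out-degree $d$ becomes $(d+1)/3$ vertices. Since $T$ began the round with $3m$ edges, there are now at most $4m/3$ ordinary vertices.

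*Second stage.* Split each ordinary vertex once, along its two active out-edges, and give the new edge weight $a/2$. There are now at most $8m/3$ ordinary vertices, and all weights equal $a/2$.

To undo the round, first collapse the new edges of the second stage. They form a matching in a graph whose weights are all equal. Then undo the splits of the first stage one at a time, in reverse order. Each of these steps collapses an edge of weight $a$ in a graph whose weights are $a$ or $a/2$. All these matchings are globally heavy, and $j$ rounds give the theorem. ■

#### 3.3.3 Effect on the Edge-Cut

A planar graph with $m$ vertices and maximum degree $\Delta$ can be divided into two parts, each with at most $2m/3$ vertices, by removing $O(\sqrt{\Delta m})$ edges [4]. This converts our bounds on weights into bounds on cuts.

**Corollary 1** *Let $G_0$ be planar with weights $O(1)$. Let $M_0,\dots,M_{k-1}$ be perfect, and let $G_k$ have at least two vertices and maximum degree $\Delta$. Then*

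$$C_k=O\big(\rho^k\sqrt{\Delta n}\big),$$

*where $\rho=\varphi/\sqrt2$ if the matchings are globally heavy, and $\rho=2^{1/p-1/2}<1.1541$ if they are locally heavy.*

**Proof.** The case $k=0$ is the separator theorem. For $k\ge1$, an edge of $G_k$ is formed from at most four edges of $G_{k-1}$, and none of them is heavier than the heaviest edge of $M_{k-1}$.

In the globally heavy case, that edge weighs at most $2W(E_{k-1})/|V_{k-1}|$, which is $O(\varphi^k)$ by Theorem 3. In the locally heavy case, it weighs $O(2^{k/p})$ by Theorem 4. All multinodes have the same size, so the separator theorem with $m=n/2^k$ gives the required bisection. ■

Hence, for perfect matchings and bounded coarse degrees, the worst-case growth of $C_k/\sqrt n$ per level is exactly $\varphi/\sqrt2$ when the matchings are globally heavy. It lies between 1.1441 and 1.1541 when they are locally heavy. In both cases it is below the factor 1.18 obtained in [9] for random matching.

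## 4 Concluding Remarks

Heavy matchings cannot guarantee a loss below $\varphi/\sqrt2$ per level, even on nearly unweighted triangular meshes that remain regular at every level. In 3D, bounded weights suffice to produce the largest possible loss. Planarity accounts for the difference, because it limits the number of merges to about two per multinode.

Our lower bounds use edge weights that force the matchings. With unit weights, the herringbone hierarchy is one possible outcome of tie-breaking, and we do not claim that it is a likely one. The bounds also concern the edge-cut before refinement, and they say nothing about the vertex dropping analysis of [9].

Two questions remain open. The first is to close the gap between 1.1441 and 1.1541 for matchings that are both perfect and locally heavy, since the construction in Theorem 5 leaves vertices unmatched. The second concerns general runs of HEM, which may choose edges that are not locally heaviest. Our upper bounds do not cover such runs, and their worst case on planar meshes may be larger.
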